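# Selecting the Best Arm Without a Minimax Theorem: A Short Proof and a Correction of the Minimax-Regret Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Joo (2025) on selecting the best of $J$ arms in a location family. If posterior means under a least-favorable prior are almost never tied, its Bayes rule is deterministic, admissible, and the unique minimax-regret (MMR) rule. The proof rests on one inequality. It uses no minimax theorem and no information about the support of the prior. A subsequence argument then gives Joo's theorem on the plug-in rule for asymptotically normal estimates. Joo's further claim that some least-favorable prior has $J$ support points is false, already for three independent normal arms, and we refute two related claims as well. For independent arms we prove instead that every least-favorable prior makes each arm strictly best with positive probability. For independent normal arms, this restores both uniqueness and the plug-in theorem.

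## 1 Introduction

A one-shot randomized controlled trial (RCT) with $J$ arms ends with a choice: the decision-maker (DM) sees a noisy estimate of each mean reward and adopts one arm. When the noise is normal and treats the arms symmetrically, adopting the apparent winner is optimal. Otherwise the minimax-regret (MMR) rule generally has no known closed form.

Joo (2025) describes this rule as the Bayes response to a least-favorable prior. We mark results of that paper with the letter J. Its main result, Theorem J2.3, says that the response is the unique MMR rule, and is admissible, when ties have measure zero. The argument passes through a minimax theorem for $S$-games, a bound on the support of the prior, and Farkas' lemma. Theorem J4.2 carries the rule to estimated means and covariances, using Strassen couplings, oscillation bounds, Dini's theorem, and a change of measure.

We replace the first argument by one observation. Move a small amount of prior mass to any parameter value. This cannot raise the Bayes regret of a least-favorable prior, so the new Bayes rule has regret at that value no larger than the old Bayes regret. As the mass vanishes, the new rule converges to the old one, which is therefore minimax. We replace the second argument by a passage to subsequences and the continuous mapping theorem.

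Joo's characterization cannot be proved in its entirety, because parts of it are false. The table gives the status of each part.

| Claim in Joo (2025) | Status |
|---|---|
| Uniqueness and admissibility (J2.3(ii)–(iv) and Corollary) | Proved, for priors with any support (Theorem 2.3, Corollary 2.1) |
| Normal approximation and plug-in rule (J4.1, J4.2) | Proved (Theorems 4.1, 4.2) |
| The game has a value, and every arm is used (J2.1(i), J2.2(i)) | Proved (Proposition 2.1, Theorem 2.2) |
| Every Bayes response is minimax, with equal regret at the atoms (J2.1(iii)–(iv), J2.3(i)) | Proved without ties (Theorem 2.3); false with ties (Proposition 5.2) |
| Some least-favorable prior has at most $J$ atoms (J2.1(ii)) | False (Proposition 5.1) |
| Such a prior has an atom in each arm's region (J2.2(ii)) | Proved for independent arms (Theorem 2.2); false in general (Proposition 5.2) |

One question remains open. For correlated normal arms, our results apply to priors of Joo's form, and uniqueness holds whenever some least-favorable prior makes no two arms almost surely equal. We do not prove that such a prior exists for every covariance matrix. Joo's argument for this relies on the false claims above.

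### 1.1 Related Literature

To our knowledge, Joo (2025) contains the only earlier proofs of these theorems. We take from that paper the model, the Bayes scores, the vertex argument in Theorem 2.2(i), and the idea of taking limits of least-favorable priors as the covariance varies. The symmetric selection problem goes back to Bahadur and Goodman (1952). Hirano and Porter (2009) and Tetenov (2012) treat two normal arms, and the constant $\kappa$ in our counterexample is the value of that problem.

Our tools are classical. The link between minimax rules and least-favorable priors is due to Wald (1950), and Proposition 2.1 is the usual separation proof of it (see Ferguson, 1967, ch. 2). Perturbing an optimal measure toward a point mass is the envelope argument of Danskin (1966), familiar from optimal design (Kiefer and Wolfowitz, 1960). It also underlies the algorithms of Nelson (1966) and Kempthorne (1987). We exclude normal ties by a monotone-likelihood-ratio argument in the manner of Karlin and Rubin (1956). Aradillas Fernández et al. (2025) observe that a Bayes response to a nearly least-favorable prior need not be nearly minimax; Proposition 5.2(i) shows an exact version of this failure within Joo's model. What we add is the short route to Joo's theorems, the result for independent arms, and the counterexamples.

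Section 2 treats location families, Section 3 the normal model, and Section 4 the plug-in rule. Section 5 gives the counterexamples. Proofs are in the Appendix.

## 2 Characterization of the MMR Rule

### 2.1 The Selection Problem

**Model and Notation.** There are $J\ge2$ arms with mean rewards $\theta\in\Theta=[-B,B]^J$, where $B>0$. The DM observes $x=\theta+\xi$. The noise $\xi$ has a continuous, everywhere positive density $p$ on $\mathbb R^J$, and $p_\theta(x)=p(x-\theta)$. Joo also requires
$$p_\theta\ne p_{\theta'}\ \text{a.e.}\quad\text{whenever }\theta\ne\theta'.\tag{2.1}$$
Our theorems do not need (2.1), and our counterexamples satisfy it. Throughout, "a.e." refers to Lebesgue measure, and uniqueness is up to null sets.

Let $\Theta^i$ be the set on which $i$ is the smallest index of a best arm. A prior *of Joo's form* consists of $J$ atoms, one in each $\Theta^i$.

**Regret and Optimality.** A rule $\phi$ is a measurable map from $\mathbb R^J$ to probability vectors over the arms. Its regret and the minimax value are
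$$R(\theta,\phi)=\max_k\theta_k-\int\theta^\top\phi(x)\,p_\theta(x)\,dx,\qquad V=\inf_\phi\sup_{\theta\in\Theta}R(\theta,\phi).$$
A rule is *MMR* if it attains $V$. For a prior $\pi$, that is, a Borel probability measure on $\Theta$, put
$$r(\pi,\phi)=\int R(\theta,\phi)\,d\pi(\theta),\qquad \rho(\pi)=\inf_\phi r(\pi,\phi)\le V.$$
A rule is *Bayes* for $\pi$ if it attains $\rho(\pi)$. A prior is *least favorable* if it maximizes $\rho$.

### 2.2 Nature's Least-Favorable Prior

The *score* of arm $i$ under $\pi$ is
$$h_i^\pi(x)=\int\theta_i\,p_\theta(x)\,d\pi(\theta).$$
Scores rank the arms as their posterior means do. A *score rule* of $\pi$ selects, at each $x$, only arms with the highest score. It may break ties in any measurable way, including at random.

**Lemma 2.1 (Bayes Rules).** *A rule is Bayes for $\pi$ if and only if it agrees a.e. with a score rule of $\pi$.*

*Proof.* In Appendix B.1.

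**Theorem 2.1 (Least-Favorable Priors).**

*(i) A least-favorable prior exists.*

*(ii) If $\pi$ is least favorable, then for each $\theta\in\Theta$ some score rule $\delta$ of $\pi$ satisfies $R(\theta,\delta)\le\rho(\pi)$.*

*Proof.* In Appendix B.2.

The rule in (ii) depends on $\theta$ only through its tie-breaking. This is all that the main theorem needs. The next result replaces the $J$-point description of the prior.

**Theorem 2.2 (Every Arm Matters).** *Let $\pi$ be least favorable and let $i$ be any arm.*

*(i) Arm $i$ has the highest score on a set of positive measure, and no MMR rule has $\phi_i=0$ a.e.*

*(ii) If the coordinates of $\xi$ are independent, then $\pi(\theta_i>\max_{j\ne i}\theta_j)>0$.*

*Proof.* In Appendix B.3.

### 2.3 The Unique MMR Rule

Call $\pi$ *tie-free* if, for a.e. $x$, exactly one arm has the highest score. Theorem J2.3 assumes the stronger condition that every pairwise tie set is null.

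**Theorem 2.3 (The MMR Rule).** *Let $\pi$ be a tie-free least-favorable prior, with any support, and let $\delta$ be a score rule of $\pi$. Then:*

*(i) $\delta$ is deterministic a.e. and MMR, $V=\rho(\pi)$, and $R(\cdot,\delta)=V$ on the support of $\pi$.*

*(ii) $\delta$ is the unique Bayes rule for $\pi$.*

*(iii) $\delta$ is the unique MMR rule.*

*(iv) $\delta$ is admissible.*

*Proof.* In Appendix B.4. It uses only Lemma 2.1 and Theorem 2.1(ii).

Say that $\pi$ *separates the arms* if $\pi(\theta_i\ne\theta_j)>0$ for all $i\ne j$. A prior of Joo's form does so, since $\theta_j>\theta_i$ on $\Theta^j$ when $i<j$.

**Corollary 2.1 (Normal Rewards).** *Let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Every prior that separates the arms is tie-free. Hence Theorem 2.3 applies to every least-favorable prior of Joo's form and, when $\Sigma$ is diagonal, to every least-favorable prior.*

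*Proof.* In Appendix B.4.

With ties, the following part of Theorem J2.3(i) survives. None of our other results depends on it.

**Proposition 2.1 (Priors with Ties).** *Every least-favorable prior $\pi$ satisfies $\rho(\pi)=V$, and at least one of its score rules is MMR.*

*Proof.* In Appendix B.5.

## 3 The Multivariate Normal Selection Problem

Let $\mathcal S$ be a set of positive definite matrices containing the true covariance $\Sigma$. A subscript $\Gamma\in\mathcal S$ refers to the problem with $\xi\sim\mathcal N(0,\Gamma)$. For each $\Gamma$, fix a least-favorable prior $\pi_\Gamma$ and one of its score rules $\delta_\Gamma$.

**Assumption P (Priors).** *At least one of the following holds.*

*(a) For some $m$ and all $\Gamma\in\mathcal S$ in a neighborhood of $\Sigma$, the prior $\pi_\Gamma$ has at most $m$ support points and separates the arms.*

*(b) Every least-favorable prior for $\Sigma$ separates the arms.*

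Joo defines $\delta_\Gamma$ through priors with one atom per region, so Joo's setting is case (a) with $m=J$. Case (b) holds for every diagonal $\Sigma$ by Theorem 2.2, and it places no restriction on nearby matrices. In either case $\delta_\Sigma$ is the unique MMR rule for $\Sigma$.

Say that rules $\phi_n$ converge to $\phi$ *continuously a.e.* if, for a.e. $x$, we have $\phi_n(x_n)\to\phi(x)$ whenever $x_n\to x$.

**Proposition 3.1 (Stability in the Covariance).** *Under Assumption P, let $\Gamma_n\to\Sigma$ in $\mathcal S$. Then, along a subsequence, $\delta_{\Gamma_n}\to\delta_\Sigma$ continuously a.e.*

*Proof.* In Appendix B.6.

## 4 Asymptotic Approximation of the Regret and the Plug-in Rule

### 4.1 The Local Experiment

Let $\hat\theta_n$ estimate the mean rewards. For $\vartheta\in\Theta$, let $P_{\vartheta,n}$ be the law of $\sqrt n\,\hat\theta_n$ when the true rewards are $\vartheta/\sqrt n$. The rescaled regret is
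$$R_{[n]}(\vartheta,\phi)=\max_k\vartheta_k-\int\vartheta^\top\phi\,dP_{\vartheta,n}.$$
We use only the following consequence of Joo's local uniform central limit assumption.

**Assumption CLT.** *If $\vartheta_n\to\vartheta$ in $\Theta$, then $P_{\vartheta_n,n}$ converges weakly to $\mathcal N(\vartheta,\Sigma)$.*

### 4.2 Convergence of the Regret

**Theorem 4.1 (Uniform Convergence).** *Under Assumption CLT, if $\phi_n\to\phi$ continuously a.e., then*
$$\sup_{\vartheta\in\Theta}\big|R_{[n]}(\vartheta,\phi_n)-R_\Sigma(\vartheta,\phi)\big|\to0.$$
*The same holds along any subsequence of sample sizes.*

*Proof.* In Appendix B.7.

Theorem J4.1 is the case of a fixed a.e. continuous rule. In the next theorem, as in Joo (2025), $R_{[n]}(\vartheta,\delta_{\hat\Sigma})$ is the function $\Gamma\mapsto R_{[n]}(\vartheta,\delta_\Gamma)$ evaluated at $\hat\Sigma$. If measurability fails, $o_p(1)$ is read in outer probability.

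**Theorem 4.2 (The Plug-in Rule).** *Under Assumptions P and CLT, let $\hat\Sigma\to_p\Sigma$ and $\Pr(\hat\Sigma\in\mathcal S)\to1$. Then*
$$\sup_{\vartheta\in\Theta}R_{[n]}(\vartheta,\delta_{\hat\Sigma})=V_\Sigma+o_p(1).$$

*Proof.* In Appendix B.7.

## 5 Counterexamples

### 5.1 Three Normal Arms Can Require More Than Three Support Points

**Proposition 5.1.** *There is $\epsilon_0>0$ with the following property. If $J=3$, $\xi\sim\mathcal N(0,\operatorname{diag}(\epsilon^2,\epsilon^2,1))$, $0<\epsilon<\epsilon_0$, and $B\ge1$, then every least-favorable prior has at least four support points.*

*Proof.* In Appendix B.8.

Intuitively, nature wants two comparisons to be hard: arm 1 against arm 2, and arm 3 against the pair. The first calls for two values of $\theta_1-\theta_2$. Both must occur whether or not arm 3 is best, since otherwise $x_1-x_2$ helps the DM with the second comparison. That takes four points. Because $\epsilon_0$ does not depend on $B$, enlarging the cube does not remove the failure.

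### 5.2 Ties and Missing Regions

**Proposition 5.2.** *Each of the following occurs in some location family satisfying all the assumptions of Section 2.1.*

*(i) $J=2$, a prior of Joo's form is least favorable, and one of its score rules is not MMR.*

*(ii) $J=3$, and a prior with two support points is least favorable.*

*Proof.* In Appendix B.9.

### 5.3 Discussion

Each example corresponds to one step in Joo's proofs. The support bound in Theorem J2.1(ii) is derived from the regret vectors of the $J$ constant rules, so it concerns the game without data. The proof of Theorem J2.1(iii) takes for granted that any Bayes response completes a saddle point. In the proof of Theorem J2.2(ii), the Farkas multiplier on the constraint $\alpha_i\le1-\epsilon$ has the wrong sign.

For computation, a search over $J$-point priors may miss every least-favorable prior. By Theorem 2.3 and the bound $\rho\le V$, a tie-free candidate $\pi$ with score rule $\delta$ is least favorable exactly when $\sup_\Theta R(\cdot,\delta)=\rho(\pi)$. This condition involves the whole cube, not only the atoms.

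## 6 Concluding Remarks

Uniqueness and admissibility of the MMR rule follow from perturbing a least-favorable prior by a point mass, and the plug-in theorem follows by compactness. Neither needs the prior to have $J$ support points, and in general it does not. For independent normal arms, both conclusions hold with no assumption on the prior. We leave open whether the same is true for every covariance matrix.

# Appendix

## A Preliminary Results

**Lemma A.1 (Continuity).** *For every rule $\phi$, the function $R(\cdot,\phi)$ is continuous. In the normal model, if $\Gamma\to\Sigma$, then $R_\Gamma\to R_\Sigma$ uniformly in $(\theta,\phi)$. Consequently $V_\Gamma\to V_\Sigma$ and $\rho_\Gamma(\nu)\to\rho_\Sigma(\nu)$ for every prior $\nu$.*

*Proof.* Since $|\theta^\top\phi|\le B$,
$$|R(\theta,\phi)-R(\theta',\phi)|\le2\|\theta-\theta'\|_\infty+B\|p_\theta-p_{\theta'}\|_{L^1}.$$
Likewise, $|R_\Gamma-R_\Sigma|$ is at most $B$ times the $L^1$ distance between the two centered normal densities. Both $L^1$ distances tend to zero by Scheffé's lemma. ∎

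## B Proofs of the Main Results

### B.1 Proof of Lemma 2.1

By Fubini's theorem,
$$r(\pi,\phi)=\int\max_k\theta_k\,d\pi-\int\sum_i\phi_i(x)h_i^\pi(x)\,dx.$$
The last integrand is at most $\max_ih_i^\pi(x)$, with equality exactly when $\phi(x)$ is concentrated on the arms with the highest score. ∎

### B.2 Proof of Theorem 2.1

**Proof of (i).** By Lemma A.1, $\rho$ is an infimum of weakly continuous functions of the prior. It is therefore upper semicontinuous, and it attains its maximum on the weakly compact set of priors.

**Proof of (ii).** Fix $\theta$. For $0<t<1$, let $\pi_t$ mix $\pi$ with the point mass at $\theta$, with weights $1-t$ and $t$. Its scores are $(1-t)h_i^\pi+t\theta_ip_\theta$. Let $\delta_t$ select the smallest index with the highest of these scores. Then $\delta_t$ is Bayes for $\pi_t$. Because $\pi$ is least favorable,
$$\rho(\pi)\ \ge\ \rho(\pi_t)\ =\ (1-t)\,r(\pi,\delta_t)+tR(\theta,\delta_t)\ \ge\ (1-t)\rho(\pi)+tR(\theta,\delta_t).$$
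Thus $R(\theta,\delta_t)\le\rho(\pi)$.

At each $x$ the scores are finitely many affine functions of $t$, so $\delta_t(x)$ is constant for all small $t>0$. The limit $\delta(x)$ selects an arm with the highest score at $t=0$. Hence $\delta$ is a score rule of $\pi$, and bounded convergence gives $R(\theta,\delta)\le\rho(\pi)$. ∎

### B.3 Proof of Theorem 2.2

**Proof of (i).** Selecting an arm uniformly at random shows that $V\le2B(1-1/J)<2B$. A rule with $\phi_i=0$ a.e. has regret $2B$ at the vertex where $\theta_i=B$ and all other coordinates equal $-B$. It is therefore not MMR. Nor can it be the score rule that Theorem 2.1(ii) supplies for this vertex, so arm $i$ has the highest score on a set of positive measure.

**Proof of (ii).** Suppose that arm $i$ is $\pi$-almost never strictly best. Obtain $\pi'$ from $\pi$ by resetting $\theta_i$ to $-B$. Almost surely, this leaves $\max_k\theta_k$ unchanged.

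Under $\pi'$, arm $i$ is always weakly worst, and $x_i$ is independent of $(\theta,x_{-i})$. So $\pi'$ has a Bayes rule that ignores $x_i$ and never selects $i$. That rule has the same average regret under $\pi$ and $\pi'$. Hence $\rho(\pi)\le\rho(\pi')$, and $\pi'$ is least favorable.

By (i), there is an $x$ such that, for every $j$,
$$0\ge h_j^{\pi'}(x)-h_i^{\pi'}(x)=\int(\theta_j+B)\,p_\theta(x)\,d\pi'.$$
Thus $\pi'$ is the point mass at $(-B,\dots,-B)$, and $\rho(\pi')=0$. But the uniform prior on $\Theta$ has $\rho>0$, because under it every arm has positive posterior expected regret at every $x$. This is a contradiction. ∎

### B.4 Proof of Theorem 2.3 and Its Corollary

**Proof of the theorem.** As $\pi$ is tie-free, all its score rules agree a.e. and are deterministic a.e. Lemma 2.1 gives (ii). Theorem 2.1(ii) gives $R(\theta,\delta)\le\rho(\pi)\le V$ for every $\theta$, so $\delta$ is MMR and $V=\rho(\pi)$. The continuous function $R(\cdot,\delta)\le V$ has $\pi$-average $V$, so it equals $V$ on the support. This proves (i).

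Any MMR rule $\phi$ has $r(\pi,\phi)\le V=\rho(\pi)$. It is therefore Bayes and equals $\delta$ a.e., which proves (iii). A rule that weakly dominates $\delta$ is MMR, so it equals $\delta$ a.e. and has the same regret function. This proves (iv). ∎

**Proof of the corollary.** For $i\ne j$, put
$$g_{ij}(x)=\frac{h_i^\pi(x)-h_j^\pi(x)}{p(x)}=\int(\theta_i-\theta_j)\exp\!\Big(\theta^\top\Sigma^{-1}x-\tfrac12\theta^\top\Sigma^{-1}\theta\Big)d\pi(\theta).\tag{B.1}$$
Let $e_i$ denote the $i$th unit vector. Differentiating in the direction $\Sigma(e_i-e_j)$ replaces the factor $\theta_i-\theta_j$ by its square. If $\pi$ separates the arms, this derivative is strictly positive. Each line in that direction then contains at most one zero of $g_{ij}$, and the zero set is null by Fubini's theorem. For diagonal $\Sigma$, every least-favorable prior separates the arms by Theorem 2.2(ii). ∎

### B.5 Proof of Proposition 2.1

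Let $\mathcal U$ be the set of $f\in C(\Theta)$ such that $f>R(\cdot,\phi)$ on $\Theta$ for some rule $\phi$. It is open and convex, and it does not contain the constant $V$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ with $\int f\,d\nu>V\nu(\Theta)$ for all $f\in\mathcal U$. Adding a nonnegative continuous function preserves $\mathcal U$, so $\nu$ is nonnegative and can be normalized to a prior. Then $\rho(\nu)\ge V$, and hence $\rho(\pi)=V$.

The rules form a weak\* compact subset of $L^\infty(\mathbb R^J)^J$, on which each $R(\theta,\cdot)$ is continuous. The maximal regret is thus lower semicontinuous and has a minimizer $\phi$. Since $r(\pi,\phi)\le V=\rho(\pi)$, Lemma 2.1 shows that $\phi$ agrees a.e. with a score rule. ∎

### B.6 Proof of Proposition 3.1

Let $g^n_{ij}$ be the function (B.1) for $\Gamma_n$ and $\pi_{\Gamma_n}$. In each case we find a subsequence along which positive multiples of every $g^n_{ij}$ converge locally uniformly to a continuous function that is nonzero a.e. Near any point where all these limits are nonzero, the ranking of the scores is eventually fixed and strict. Thus $\delta_{\Gamma_n}$ converges continuously a.e. to some rule $\psi$. By uniqueness, it then suffices to show that $\psi$ is MMR for $\Sigma$.

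**Case (a).** We can write $g=g^n_{ij}$ as $\sum_{k=1}^mc_k\exp(a_k^\top x)$, with the vectors $a_k$ bounded uniformly in $n$. For each coordinate $l$,
$$\prod_{k=1}^m(\partial_l-a_{k,l})\,g=0.$$
Hence the vector $G=(\partial^\alpha g)_{\alpha\in\{0,\dots,m-1\}^J}$ satisfies $\partial_lG=A_lG$, for constant matrices $A_l$ bounded uniformly in $n$. It follows that
$$G(x)=e^{x_1A_1}\cdots e^{x_JA_J}G(0).$$
Since $g\not\equiv0$ by Appendix B.4, we may rescale so that $\|G(0)\|=1$. Pass to a subsequence along which $G(0)$ and all the $A_l$ converge. Then $g$ converges locally uniformly, with all its derivatives, to a real-analytic function. Its vector $G(0)$ has norm one, so the limit is nonzero a.e. by Theorem C.2.

For large $n$, the rule $\delta_{\Gamma_n}$ is MMR for $\Gamma_n$ by Corollary 2.1. Bounded convergence and Lemma A.1 give, for every $\theta$,
$$R_\Sigma(\theta,\psi)=\lim R_{\Gamma_n}(\theta,\delta_{\Gamma_n})\le\lim V_{\Gamma_n}=V_\Sigma.$$

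**Case (b).** Pass to a subsequence along which $\pi_{\Gamma_n}$ converges weakly to a prior $\pi$. For any rule $\phi$ and prior $\nu$, Lemma A.1 gives
$$r_\Sigma(\pi,\phi)=\lim r_{\Gamma_n}(\pi_{\Gamma_n},\phi)\ge\lim\rho_{\Gamma_n}(\nu)=\rho_\Sigma(\nu).$$
So $\pi$ is least favorable for $\Sigma$, and by assumption it separates the arms. The integrand in (B.1) is jointly continuous in $(\theta,x,\Sigma)$. Hence $g^n_{ij}$ converges locally uniformly to the function $g_{ij}$ of $\pi$, which is nonzero a.e. Thus $\psi$ agrees a.e. with a score rule of $\pi$ and is MMR. ∎

### B.7 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** If the conclusion fails, then along a subsequence the difference stays away from zero at points $\vartheta_n\to\vartheta$. Rules are bounded, so Assumption CLT and Theorem C.1 give
$$\int\phi_n\,dP_{\vartheta_n,n}\to\int\phi\,d\mathcal N(\vartheta,\Sigma).$$
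Hence $R_{[n]}(\vartheta_n,\phi_n)\to R_\Sigma(\vartheta,\phi)$. By Lemma A.1, $R_\Sigma(\vartheta_n,\phi)$ has the same limit, a contradiction. ∎

**Proof of Theorem 4.2.** Put
$$D_n(\Gamma)=\sup_{\vartheta\in\Theta}\big|R_{[n]}(\vartheta,\delta_\Gamma)-R_\Sigma(\vartheta,\delta_\Sigma)\big|$$
and fix $\eta>0$. Proposition 3.1 and Theorem 4.1 rule out sequences $n_k\to\infty$ and $\Gamma_k\to\Sigma$ with $D_{n_k}(\Gamma_k)>\eta$. So $D_n\le\eta$ on a fixed neighborhood of $\Sigma$ in $\mathcal S$ for all large $n$. This neighborhood contains $\hat\Sigma$ with probability tending to one. Since $\sup_\vartheta R_\Sigma(\vartheta,\delta_\Sigma)=V_\Sigma$, the theorem follows. ∎

### B.8 Proof of Proposition 5.1

Write $\xi=(\epsilon Z_1,\epsilon Z_2,Z_3)$ with independent standard normal $Z_k$, and let $\Phi$ be their distribution function.

**Step 0. A two-arm inequality.** The concave function $\log d+\log\Phi(-d)$ has negative slope at $d=1$, so it is maximized at some $t\in(0,1)$. There $\Phi'(t)/\Phi(-t)=1/t$. Put $\kappa=t\Phi(-t)$. Adding the tangent-line bounds for $\log$ at $t$ and for $\log\Phi$ at $-t$ gives
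$$d\,\Phi(y-d)\le\kappa e^{y/t}\tag{B.2}$$
for all $d>0$ and real $y$. For $d\le0$ the inequality is trivial.

**Step 1. A four-point prior.** Let $\epsilon<t$ and $\theta=(a\epsilon,-a\epsilon,a't)$, where $a$ and $a'$ are independent fair signs. The posterior means $M=E[a\mid x]$ and $M'=E[a'\mid x]=\tanh(tx_3)$ are independent, and their laws do not depend on $\epsilon$. The Bayes regret is
$$\tfrac12(t+\epsilon)-E\max(\epsilon|M|,\,tM').$$
Since $E\max(0,M')=E[a'1\{x_3>0\}]=\tfrac12-\Phi(-t)$, this expression equals $\kappa$ at $\epsilon=0$. Its right derivative there is $\tfrac12(1-E|M|)>0$. So there is $c>0$ such that, for all small $\epsilon$ and all $B\ge1$,
$$\max_\pi\rho(\pi)\ge\kappa+\sqrt2\,c\,\epsilon.$$

**Step 2. An inequality for three-point priors.** Suppose the proposition fails. Then along a sequence $\epsilon\to0$, with $B\ge1$ allowed to vary, some least-favorable prior has at most three support points. By Theorem 2.2(ii) it has exactly three, $\theta^1,\theta^2,\theta^3$, with arm $k$ strictly best at $\theta^k$. Call the masses $\pi^k$, and write $E_k$ for expectation under $\theta^k$.

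The statistic $U=(x_1-x_2)/(\sqrt2\epsilon)$ has law $\mathcal N(u^k,1)$ under $\theta^k$, where $u^1>0>u^2$. Pass to a subsequence with $\pi^k\to\bar\pi^k$ and $u^k\to\bar u^k\in[-\infty,\infty]$.

Fix a real $\tau$ and a bounded measurable function $b$. Set $j=1$ if $U>\tau$ and $j=2$ otherwise. Consider the rule that selects arm 3 if $x_3>x_j+t\,b(U)$, and arm $j$ otherwise. Put $Y=t\,b(U)+\epsilon Z_j$. Given $(x_1,x_2)$, the regret at $\theta=\theta^k$ is
$$\begin{cases}d\,\Phi(Y-d),\quad d=\theta_3-\theta_j,&\text{if }k=3,\\[2pt] \theta_k-\theta_j+d\,\Phi(-Y-d),\quad d=\theta_j-\theta_3,&\text{if }k=1,2.\end{cases}$$
Let $s_1=s_2=-1$ and $s_3=1$. Applying (B.2), averaging, and using Step 1, we obtain
$$\kappa+\sqrt2\,c\,\epsilon\le\sqrt2\,\epsilon\Big[\pi^1u^1\Phi(\tau-u^1)+\pi^2|u^2|\Phi(u^2-\tau)\Big]+\kappa\sum_k\pi^kE_ke^{s_kY/t}.\tag{B.3}$$

**Step 3. The first two atoms stay distinct.** Take $b=0$. We have
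$$E_kZ_j=E_k\big[(Z_1-Z_2)1\{U>\tau\}\big]=\sqrt2\,\Phi'(\tau-u^k)\ge0.$$
Expand the exponential, using $|Z_j|\le|Z_1|+|Z_2|$ and $\kappa<t$. The last term of (B.3) is then at most $\kappa+\sqrt2\,\epsilon\,\Phi'(\tau-u^3)+O(\epsilon^2)$. Subtract $\kappa$, divide by $\sqrt2\epsilon$, and let $\epsilon\to0$:
$$c\le\bar\pi^1\bar u^1\Phi(\tau-\bar u^1)+\bar\pi^2|\bar u^2|\Phi(\bar u^2-\tau)+\Phi'(\tau-\bar u^3).$$
Here any term with infinite $\bar u^k$ is zero. Letting $\tau\to+\infty$ shows that $\bar\pi^1>0$ and $0<\bar u^1<\infty$. Letting $\tau\to-\infty$ shows that $\bar\pi^2>0$ and $-\infty<\bar u^2<0$.

**Step 4. The third atom cannot imitate both.** Let $N_k=\mathcal N(\bar u^k,1)$, with $N_3=0$ if $\bar u^3$ is infinite. Take $\tau=0$ and $b=\beta1_I$, for a real $\beta$ and a bounded interval $I$. As $\epsilon\to0$, inequality (B.3) becomes
$$0\le\sum_k\bar\pi^k(e^{s_k\beta}-1)N_k(I).$$
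Equality holds at $\beta=0$, so the derivative in $\beta$ vanishes there. As $I$ is arbitrary,
$$\bar\pi^3N_3=\bar\pi^1N_1+\bar\pi^2N_2.$$
By Step 3, the right side is a positive multiple of a distribution with variance greater than one. The left side is zero or a multiple of a distribution with variance one. This is a contradiction. ∎

### B.9 Proof of Proposition 5.2

**The common construction.** Take $B=1/2$ and translate the cube to $[0,1]^J$, which does not affect regret. Put
$$z=x_1+\sum_{j\ge2}(1-x_j),\qquad\mu=\theta_1+\sum_{j\ge2}(1-\theta_j)\in[0,J].$$
Let $\zeta=z-\mu$ have density $f\propto\omega e^q$. Here $q(y)=\min(y,-\lambda y)$ with $0<\lambda<1$, and $\omega$ is positive, analytic, and $J$-periodic. Let $\xi_1+\xi_2$, and for $J=3$ also $\xi_2-\xi_3$, be $\mathcal N(0,\lambda^2)$. Take these $J$ linear coordinates of $\xi$ to be independent. The resulting density $p$ is continuous and positive.

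We check (2.1). If $\theta$ and $\theta'$ give the normal coordinates different means, then for each $z$ the densities agree only on a hyperplane in those coordinates. Otherwise $\mu\ne\mu'$. On each of the three intervals determined by $\mu$ and $\mu'$, the function $q(z-\mu')-q(z-\mu)$ is affine and not identically zero. The function $\log\omega(z-\mu)-\log\omega(z-\mu')$ is analytic and periodic with mean zero. So the two agree only on a null set, as required.

Let $\pi$ put masses in the ratio $1:e^{J\lambda}$ on $(1,0,\dots,0)$, where $\mu=J$, and on $(0,1,\dots,1)$, where $\mu=0$. The normal coordinates have the same means at both atoms. Also $f(z-J)\le e^{J\lambda}f(z)$, with equality for $z\ge J$. Hence every rule that avoids arm 1 on $\{z<J\}$ is a score rule. If such a rule attains its maximal regret at both atoms, then $V\le\rho(\pi)$ and $\pi$ is least favorable. We construct such a rule in each case.

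**Proof of (i).** Let $J=2$, $\omega=1$, and $\lambda=1/4$, and let $F$ be the distribution function of $\zeta$. Choose $\tau$ with $F(\tau-2)=1-F(\tau)=:v$. Since $\lambda<e^{-2\lambda}$, we have $F(0)<1-F(2)$, so $\tau>2$. Selecting arm 1 exactly when $z>\tau$ is therefore a score rule.

With $d=|\theta_1-\theta_2|\le1$, its regret is $dF(\tau-1-d)$ if arm 1 is best, and $d[1-F(\tau-1+d)]$ otherwise. The bound $|f'|\le f$ gives $f\le\min(F,1-F)$, so both expressions are nondecreasing in $d$. Both equal $v$ at $d=1$. Thus $\pi$ is least favorable and $V=v<1$. Yet always selecting arm 2 is also a score rule, and its regrets at the two atoms are 1 and 0.

**Proof of (ii).** Let $J=3$ and $\omega(y)=1+0.9\cos wy$, where $w\approx2.094$ is the frequency with least period 3. With probability $\psi(z)$ select whichever of arms 2 and 3 has the larger observation, and otherwise select arm 1. Here
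$$\psi(z)=1\quad(z<3),\qquad\psi(z)=\gamma+\tfrac13\sin wz\quad(z\ge3).$$
Put $Q(\mu)=E\psi(\mu+\zeta)$. Choose $\gamma$ so that the regrets at the two atoms agree: $Q(3)=1-Q(0)=:v$.

Let $\lambda\to0$. The density of $\zeta$ modulo 3 tends to $\omega/3$, so $E\cos w\zeta\to0.45$ and $E\sin w\zeta\to0$. Moreover $\Pr(\zeta<3)\to0$, and $|f'|/f$ is bounded uniformly in $\lambda$. So the separate definition of $\psi$ on $\{z<3\}$ has a vanishing effect on $Q$ and $Q'$. It follows that $\gamma\to\frac12$, that $v\to\frac12$, and that
$$Q(\mu)\to\tfrac12+0.15\sin w\mu\quad\text{in }C^1[0,3].$$
In particular, $0\le\psi\le1$ for small $\lambda$, and the rule is a score rule.

Let $d=|\theta_2-\theta_3|\le\mu$. The comparison between arms 2 and 3 loses $d\,\Phi(-d/\lambda)\le\min(\lambda,d/2)$ in expectation. On the cube,
$$\max(\theta_2,\theta_3)-\theta_1\le\min(1,2-\mu),\qquad\theta_1-\tfrac12(\theta_2+\theta_3)\le\tfrac12(\mu-1).$$
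The regret is therefore at most
$$\begin{cases}H_1(\mu)=(1-Q)\min(1,2-\mu)+Q\min(\lambda,\mu/2)&\text{if }\theta_1\le\max(\theta_2,\theta_3),\\[2pt] H_2(\mu)=\tfrac12(\mu-1)\,Q&\text{otherwise.}\end{cases}$$

We have $H_1\le1-Q+Q\mu/2$. This bound equals $v$ at $\mu=0$, where its slope tends to $\frac14-0.15w<0$. Similarly $H_2(3)=v$, and the slope there tends to $\frac14+0.15w>0$. So for some fixed $\eta>0$ and all small $\lambda$, we have $H_1\le v$ on $[0,\eta]$ and $H_2\le v$ on $[3-\eta,3]$.

The limit of $Q$ lies in $[0.35,0.65]$, exceeds $\frac12$ on $(0,\frac32)$, and is at most $\frac12$ on $[\frac32,3]$. Hence $H_1$ on $[\eta,3]$ and $H_2$ on $[0,3-\eta]$ converge uniformly to continuous functions strictly below $\frac12=\lim v$. For small $\lambda$ the maximal regret is thus $v$, attained at both atoms, and $\pi$ is least favorable. ∎

## C Other Results Used in the Proofs

Besides standard measure theory and functional analysis, the proofs use two published results. Neither is needed for Theorem 2.3.

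**Theorem C.1 (Extended Continuous Mapping; van der Vaart, 1998, Theorem 18.11).** *Let random vectors $Y_n$ converge in distribution to $Y$, and let $D$ be a Borel set with $\Pr(Y\in D)=1$. Let $\phi_n$ and $\phi$ be measurable maps between Euclidean spaces such that $\phi_n(x_n)\to\phi(x)$ whenever $x_n\to x\in D$. Then $\phi_n(Y_n)$ converges in distribution to $\phi(Y)$.*

**Theorem C.2 (Zeros of Analytic Functions; see Mityagin, 2020).** *A real-analytic function on $\mathbb R^d$ that is not identically zero vanishes only on a Lebesgue-null set.*
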